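\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\call}{c_{\mathrm{all}}}
\newcommand{\cmon}{c_{\mathrm{mon}}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}
\title{The Price of Universal Optimality in Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differentially private statistic is published once and then used by many consumers, each with her own prior and loss function. For a single count, one mechanism is optimal for all of them simultaneously. Brenner and Nissim showed that essentially no other query has this property, and asked for an approximate substitute.

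We determine the best approximation factor. For every $d$-dimensional linear query in the high-privacy regime, a publisher who spends $\lambda>1$ times the privacy budget can guarantee each consumer a loss within $(\lambda/(\lambda-1))^{d\pm o(d)}$ of her own optimum, and no mechanism does better. A constant factor requires $\lambda=\Theta(d)$. With no extra budget, no finite factor is possible once $d\ge2$. For consumers with unrestricted losses, we further characterize the optimal factor for every query, linear or not, up to constants in the exponent and in the budget.
\end{abstract}

\section{Introduction}
Differential privacy \cite{dmns} has become the standard way to publish statistics of sensitive data. The publisher rarely knows which inferences will be drawn from them. A table of disease counts, for instance, may be read by an epidemiologist who wants a small average error, and by a hospital that already knows most of the table and needs to settle one question about it. These readers would ask for different mechanisms, and running one for each would exhaust the privacy budget.

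\paragraph{Serving Every Consumer: Universal Optimality.}
Ghosh, Roughgarden and Sundararajan \cite{grs} model a reader as a \textbf{consumer} with a prior over the true answer $x$ and a loss $\ell(x,a)$ for taking action $a$. She sees the output of the mechanism and acts so as to minimize her expected loss. She is \textbf{monotone} if her action is an estimate of $x$ and, for each $x$, her loss is a nondecreasing function of the error. For a count query, they prove that the geometric mechanism gives every monotone consumer the loss she would get from the best $\eps$-private mechanism designed for her alone.

Brenner and Nissim \cite{bn} proved that this fails for sums, for histograms, and already for two counts. They left open the problem of finding an approximate form of universal optimality that covers these and other queries and behaves well under composition \cite[Section 1.1]{bn}.

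\paragraph{Serving Every Consumer Approximately.}
Brenner and Nissim do not fix a definition, and we take the most direct one. A mechanism is \textbf{$c$-universal at level $\eps$} if it gives every consumer at most $c$ times the loss of her best $\eps$-private mechanism. The universal mechanism may itself use a budget $\beta\ge\eps$. Exact universal optimality is the case $c=1$, $\beta=\eps$. The question is which other pairs $(\beta,c)$ can be achieved.

\subsection{Our Main Theorems}
\paragraph{The case of linear queries.}
A linear query adds up integer vectors, one for each individual. Sums, histograms and bundles of counts are all linear. For these queries the answer depends, to first order, only on the dimension.

\begin{theorem}\label{thm:i1}
\emph{(Linear queries, informal.)} Consider monotone consumers who measure error in an $\ell_p$ norm with $1\le p<\infty$, and any linear query of dimension $d\ge2$.
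\begin{enumerate}
\item[(1)] With budget $\lambda\eps$, where $\lambda>1$ and $\eps$ is small, the $K$-norm mechanism of \cite{ht} achieves the factor $2(\lambda/(\lambda-1))^d$.
\item[(2)] With budget $\eps$, no mechanism achieves any finite factor.
\item[(3)] With budget $\lambda\eps$, where $\lambda>1$ is fixed and $\eps$ is small, every mechanism has factor at least $(\lambda/(\lambda-1))^{d-o(d)}$. A constant factor requires $\lambda=\Omega(d)$.
\end{enumerate}
\end{theorem}
Thus the optimal factor jumps from $1$ for one count to $\infty$ for two. Doubling the budget brings the factor for $d$ counts down to $2^{d-o(d)}$, and no further. Part (1) holds for arbitrary losses, so monotonicity, which is essential for a single count, does not affect the exponent in high dimension.

\paragraph{The general case.}
An arbitrary query is described by its \textbf{privacy graph} \cite{bn}, in which two answers are adjacent if they arise from neighboring databases. Its \textbf{resolution} $\rho(\beta)$ is the least integer $t\ge 1$ such that no ball of radius $3t$ contains more than $e^{\beta t}$ answers at pairwise distance at least $t$.

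\begin{theorem}\label{thm:i2}
\emph{(All queries, informal.)} For every query, and for consumers with arbitrary losses, the optimal factor with budget $\Theta(\beta)$ is $\exp(\Theta(\eps\rho(\beta))\pm O(1+\eps))$. All the constants are absolute.
\end{theorem}

Two remarks on scope are in order. Like \cite{grs,bn}, we consider pure differential privacy and mechanisms that see the database only through the true answer. Also, our monotone lower bounds use losses whose error tolerance depends on the true answer, as the model of \cite{grs,bn} allows. Narrower classes of consumers can be cheaper to serve. Appendix \ref{app:bin} determines, for every linear query, the budget needed for the $0$--$1$ loss used in \cite{bn}.

\subsection{Related Work}
The closest works are \cite{grs,bn}. Gupte and Sundararajan \cite{gs} extend the result for a count to risk-averse consumers. Our upper bounds hold at each true answer separately, so they cover such consumers too. Fernandes, McIver and Morgan \cite{fmm} prove a continuous analogue of \cite{grs} for the Laplace mechanism in one dimension. Fernandes et al.\ \cite{fmpd} study, for metric privacy, restricted classes of losses that admit exactly optimal mechanisms, along with capacity bounds on utility. A separate line of work optimizes the noise for one fixed measure of error \cite{ht,gv,wbp}. We know of no published work that determines the approximation factor for multidimensional queries.

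Both of our main mechanisms are known: one is the $K$-norm mechanism \cite{ht}, and the other is the exponential mechanism \cite{mt} over a net. Our contribution is that they are optimal as universal mechanisms. Several ingredients of the proofs are also known. Packing arguments for privacy appear in \cite{ht}. The resolution is a local-entropy fixed point of the kind used by Le Cam \cite{lecam}. Random coverings of low multiplicity go back to Erd\H{o}s and Rogers \cite{er}, and the task of excluding a hypothesis is studied in quantum information \cite{bjop}. Morgan and Pass \cite{mp}, in work on fairness, refute a multiplicative guarantee for all utility functions by a two-action problem with tuned stakes, a device we use in Section \ref{sec:same}.

\subsection{Proof Outline}
\paragraph{Upper bounds.}
A consumer can run her preferred mechanism on the published estimate. If the estimate is at distance $s$ from the truth, privacy of her mechanism limits the damage to a factor $e^{\eps s}$. It therefore suffices to bound an exponential moment of the error.

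\paragraph{Exclusion problems.}
For the lower bounds, each possible answer carries one of $k$ labels, and the consumer must name a label that the true answer does \emph{not} carry. Monotone consumers can express such problems at a cost of $k$ dimensions. Two heavily weighted answers confine the estimate to $k$ lattice points, and a short shift of each remaining answer records its label.

\paragraph{The sharp exponent.}
Measure distances in units of $1/\beta$ and fix a radius $R$. For each label, scatter random answers just densely enough that any region with the volume of an $R$-ball is likely to contain every label. By the Brunn--Minkowski inequality, the posterior of any $\beta$-private mechanism spreads a fraction of about $R^de^{-R}/d!$ of its mass over at least that volume. On this part of the posterior no label is safe to name.

In high dimension, however, a ball of radius $(1-o(1))R$ meets very few labels. A mechanism that knows the labeling can thus push the probability of naming the wrong one down to about $e^{-R/\lambda}$. The ratio of the two losses peaks at $R=d\lambda/(\lambda-1)$, where it matches the upper bound.

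\section{Preliminaries and Definitions}
\subsection{Queries and Mechanisms}
We identify a \textbf{query} with its privacy graph $\X$, which we take to be connected and locally finite. Let $\Delta$ denote its shortest-path distance. A set is \textbf{$t$-separated} if its points are at pairwise distance at least $t$.

\begin{definition}
A \textbf{mechanism} $G$ assigns to each $x\in\X$ a random output $G(x)$ in a fixed measurable space. It is \textbf{$\beta$-private} if $\Pr[G(x)\in T]\le e^\beta\Pr[G(x')\in T]$ for all adjacent $x,x'$ and all events $T$.
\end{definition}
The output distributions of such a $G$ have positive densities $f_x$ with respect to a common measure $\nu$. Following a shortest path, and discarding a null set of outputs, we have
\begin{equation}\label{eq:group}
f_x(y)\le e^{\beta\Delta(x,x')}f_{x'}(y)\qquad\text{for all }x,x',y.
\end{equation}
We use two standard mechanisms. For nonempty $S\subseteq\X$, releasing $\Delta(x,S)+L$ is $\eps$-private when $L$ is Laplace noise, with $\Pr[L>s]=\Pr[L<-s]=\frac12e^{-\eps s}$ for $s\ge0$ \cite{dmns}. Choosing $a\in S$ with probability proportional to $e^{-\eps\Delta(x,a)/2}$ is also $\eps$-private \cite{mt}.

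\subsection{Linear Queries}
\begin{definition}
A \textbf{linear query} of dimension $d$ is given by a finite set $U=-U$ that generates $\Z^d$. Its answers are $\Z^d$, and $x,x'$ are adjacent if $x-x'\in U$. Its \textbf{sensitivity norm} $\|\cdot\|$ has unit ball $K=\mathrm{conv}(U)$.
\end{definition}
Histograms have $U=\{\pm e_1,\dots,\pm e_d\}$, and bundles of $d$ counts have $U=\{-1,0,1\}^d$. The infinite lattice models a large database. Each of our lower bounds uses only a finite piece of it.

Write $\fl z$ for the coordinatewise floor. We fix a \textbf{rounding constant} $h\ge1$ such that, for all $x,x'\in\Z^d$, $z\in\R^d$ and $b\in\{0,1\}^d$,
\begin{equation}\label{eq:h}
\|x-x'\|\le\Delta(x,x')\le\|x-x'\|+h,\qquad \|z-\fl z\|\le h,\qquad \Delta(0,b)\le h .
\end{equation}
To see that one exists, write $x-x'=\sum_u\alpha_uu$ with $\alpha_u\ge0$ and $\sum_u\alpha_u=\|x-x'\|$. Subtracting $\sum_u\fl{\alpha_u}u$ leaves one of finitely many lattice vectors. One may take $h=1$ for bundles of counts and $h=d$ for histograms.

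\subsection{Consumers and Universality}
A \textbf{consumer} has a countable action set $A$, a finitely supported prior $w:\X\to[0,\infty)$, and a loss $\ell:\X\times A\to[0,\infty)$. Only ratios of losses will matter, so we do not normalize $w$. Her loss under the best post-processing of $G$ is
\[
\mathsf{Loss}(G)=\int\inf_{a\in A}\sum_xw(x)\ell(x,a)f_x(y)\,d\nu(y).
\]
Fix $p\in[1,\infty)$ and let $|\cdot|_p$ be the $\ell_p$ norm. A consumer of a linear query is \textbf{monotone} if $A=\Z^d$ and, for each $x$, $\ell(x,a)$ is a nondecreasing function of $|x-a|_p$.

\begin{definition}
Let $c\ge1$. A mechanism $G$ is \textbf{$c$-universal at level $\eps$} for a class of consumers if $\mathsf{Loss}(G)\le c\cdot\mathsf{Loss}(M)$ for every consumer in the class and every $\eps$-private $M$.
\end{definition}
Let $\call(\beta,\eps)$ be the infimum of the factors $c$ achieved by $\beta$-private mechanisms for all consumers, or $\infty$ if there are none. Define $\cmon(\beta,\eps)$ in the same way for monotone consumers. Clearly $\cmon\le\call$.

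\section{Characterizing Universal Mechanisms}
We now state the two theorems precisely.

\begin{theorem}[Theorem \ref{thm:i1}, restated]\label{thm:lin}
There is an absolute constant $d_0$ such that the following hold for every linear query of dimension $d$, every $\eps>0$ and every $\lambda>1$.
\begin{enumerate}
\item[(1)] $\call(\lambda\eps,\eps)\le e^{2\eps h}\big(\frac{\lambda}{\lambda-1}\big)^d$.
\item[(2)] If $d\ge2$, then $\cmon(\eps,\eps)=\infty$.
\item[(3)] If $d\ge d_0$ and $\lambda\eps\le1/(3h)$, then
\[
\cmon(\lambda\eps,\eps)\ \ge\ \max\left\{\frac1d\Big(\frac{\lambda}{\lambda-1}\Big)^d\exp\Big(-\frac{5d^{3/4}}{\lambda-1}\Big),\ \ \frac1{14}\,2^{(d-2)/(12\lambda)}\right\}.
\]
\end{enumerate}
\end{theorem}
The first term in (3) matches the exponent of (1) for each fixed $\lambda$. The second shows that a constant factor needs $\lambda=\Omega(d)$, and by (1), $\lambda=d$ suffices.

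\begin{definition}
The \textbf{resolution} $\rho(\beta)$ of a query is the least integer $t\ge1$ such that every $t$-separated subset of a ball of radius $3t$ has at most $e^{\beta t}$ points. It is $\infty$ if there is no such $t$.
\end{definition}

\begin{theorem}[Theorem \ref{thm:i2}, restated]\label{thm:gen}
For every query and all $0<\eps\le\beta$:
\begin{enumerate}
\item[(1)] $\call(8\beta,\eps)\le\exp(5\eps\rho(\beta))$.
\item[(2)] $\call(\beta/6,\eps)\ge\frac17\exp(\eps(\rho(\beta)-1)/2)$, even if consumers have only two actions.
\end{enumerate}
\end{theorem}

\section{Proof of Theorems \ref{thm:lin} and \ref{thm:gen}}
We first prove the two upper bounds. We then introduce exclusion problems and use them for all the lower bounds.

\subsection{Proof of Theorem \ref{thm:lin} (1) and Theorem \ref{thm:gen} (1)}\label{sec:up}
\begin{claim}\label{clm:moment}
Suppose $G$ has outputs in $\X$ and $\E\,e^{\eps\Delta(x,G(x))}\le c$ for all $x$. Then $G$ is $c$-universal at level $\eps$ for all consumers.
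\end{claim}
\begin{proof}
Post-processing preserves privacy, so it suffices to consider an $\eps$-private $M$ with outputs in $A$. The consumer runs $M$ on $G(x)$. By \eqref{eq:group} applied to $M$, for every $x$ and $a$,
\[
\Pr[M(G(x))=a]\le\E\big[e^{\eps\Delta(x,G(x))}\big]\Pr[M(x)=a]\le c\Pr[M(x)=a].
\]
Multiply by $w(x)\ell(x,a)\ge0$ and sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin} (1)]
Let $Z$ have density proportional to $e^{-\lambda\eps\|z\|}$, and let $G(x)=\fl{x+Z}$. Adjacent answers differ by at most $1$ in norm, so $G$ is $\lambda\eps$-private. By \eqref{eq:h}, $\Delta(x,G(x))\le\|Z\|+2h$. Since $\int e^{-b\|z\|}dz$ is proportional to $b^{-d}$, we have $\E\,e^{\eps\|Z\|}=(\lambda/(\lambda-1))^d$. Apply Claim \ref{clm:moment}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen} (1)]
Let $t=\rho(\beta)<\infty$. If $\X$ has diameter less than $t$, apply Claim \ref{clm:moment} to a constant mechanism. Otherwise two answers lie at distance exactly $t$, and so $e^{\beta t}\ge2$.

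Let $F$ be a maximal $t$-separated set. Every answer is within $t$ of $F$. We claim that for every $x$ and every integer $j\ge1$, at most $e^{\beta tj}$ points of $F$ lie within $jt$ of $x$. Fix $a_0\in F$ within $t$ of $x$. Given such a point $a$, cut a shortest path from $x$ to $a$ into $j$ pieces of length at most $t$, and move each intermediate endpoint to a point of $F$ within $t$. This gives a sequence $a_0,a_1,\dots,a_j=a$ in $F$ with steps of length at most $3t$. Each step has at most $e^{\beta t}$ choices, which proves the claim.

Let $G(x)$ be $a\in F$ with probability proportional to $e^{-4\beta\Delta(x,a)}$. The normalizing sum is finite and at least $e^{-4\beta t}$, and $G$ is $8\beta$-private. Grouping the outputs with $(j-1)t<\Delta(x,a)\le jt$, we get
\[
\E\,e^{\beta\Delta(x,G(x))}\le e^{4\beta t}+\sum_{j\ge5}e^{\beta tj}\,e^{\beta tj}\,e^{-4\beta t(j-1)}\,e^{4\beta t}
=e^{4\beta t}+\sum_{j\ge5}e^{(8-2j)\beta t}\le e^{4\beta t}+\tfrac13\le e^{5\beta t}.
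\]
Since $\eps\le\beta$, Jensen's inequality gives $\E\,e^{\eps\Delta(x,G(x))}\le e^{5\eps t}$. Apply Claim \ref{clm:moment}.
\end{proof}

\subsection{Exclusion Problems}
\begin{definition}
An \textbf{exclusion problem} with $k\ge2$ labels consists of finitely supported weights $w_1,\dots,w_k:\X\to[0,\infty)$. The loss of $G$ on it is
\[
\Ex(G)=\int\min_{j\le k}\sum_xw_j(x)f_x(y)\,d\nu(y).
\]
\end{definition}
This is the loss of the consumer with actions $1,\dots,k$, prior $w=\sum_jw_j$ and $\ell(x,j)=w_j(x)/w(x)$. We next show that monotone consumers can express such problems. For $2\le k\le d$ and $j\le k$, let $O_j$ be the set of $x\in\Z^d$ whose $j$-th coordinate is at most $0$ and whose other coordinates among the first $k$ are at least $1$. These sets are disjoint.

\begin{claim}\label{clm:anchor}
Let $G$ be a $\beta$-private mechanism for a linear query that is $c$-universal at level $\eps$ for monotone consumers. Let $M$ be $\eps$-private.
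\begin{enumerate}
\item[(a)] If each $w_j$ is supported on $O_j$, then $\Ex(G)\le c\,\Ex(M)$.
\item[(b)] If each $w_j$ is supported on $\{0\}^k\times\Z^{d-k}$ and $\eps\le\beta\le1/(3h)$, then $\Ex(G)\le2c\,\Ex(M)$.
\end{enumerate}
\end{claim}
\begin{proof}
(a) Give each $x\in O_j$ the prior weight $w_j(x)$ and the loss $\mathbf1[\,|x-a|_p>|x|_p\,]$. Subtracting $e_j$ from such an $x$ increases its norm, while subtracting any other $e_i$ with $i\le k$ decreases it. So among the actions $e_1,\dots,e_k$, exactly $e_j$ incurs a loss at $x$.

Add two \emph{anchors}, each of weight $\Lambda$; neither lies in any $O_j$. The first is $0$, with loss $\mathbf1[\,|a|_p>1\,]$. The second is $u=e_1+\dots+e_k$, with loss $\mathbf1[\,|u-a|_p^p>k-1\,]$. The first loss vanishes only on $0,\pm e_1,\dots,\pm e_d$. Among these, the second vanishes exactly on $e_1,\dots,e_k$. The resulting consumer is monotone.

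By \eqref{eq:group}, we can choose $\Lambda$ so that $\Lambda\min\{f_0(y),f_u(y)\}\ge\sum_{j,x}w_j(x)f_x(y)$ for all $y$. Then one of $e_1,\dots,e_k$ is always a best response to $G$, and so $\mathsf{Loss}(G)=\Ex(G)$. Restricting to these actions also shows that $\mathsf{Loss}(M)\le\Ex(M)$.

(b) Translate $w_j$ by $u-e_j\in\{0,1\}^d$, which moves its support into $O_j$. By \eqref{eq:group} and \eqref{eq:h}, this changes $\Ex(G)$ by a factor of at most $e^{\beta h}$, and $\Ex(M)$ by a factor of at most $e^{\eps h}$. Apply (a), and note that $e^{(\beta+\eps)h}\le e^{2/3}<2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lin} (2)}\label{sec:same}
A mechanism can test whether the answer is $x_0$ or far from $x_0$ by releasing just the distance. A universal mechanism must also tell the far answers apart, and it pays for each of them separately.

\begin{proposition}[Theorem \ref{thm:lin} (2)]\label{prop:same}
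If $d\ge2$, then no $\eps$-private mechanism is $c$-universal at level $\eps$ for monotone consumers, for any finite $c$.
\end{proposition}
\begin{proof}
Suppose that $G$ is such a mechanism. Fix an integer $m>8c^2e^{3\eps h}$ and distinct vectors $u_1,\dots,u_m$ with $\|u_i\|=1$, each having a negative first coordinate and a positive second one. Take $k=2$. Let $x_0=e_1\in O_2$, and let $x_i=x_0+\fl{(R+h)u_i}$. Then $R\le\Delta(x_0,x_i)\le R+3h$. For large $R$ every $x_i$ with $i\ge1$ lies in $O_1$, and their pairwise distances tend to infinity with $R$.

First consider the consumer with the uniform prior on $x_1,\dots,x_m$ and the loss $\mathbf1[a\ne x]$. She is monotone. The exponential mechanism over these points has error probability tending to $0$ as $R\to\infty$. So for large $R$, universality gives disjoint events $T_1,\dots,T_m$ with
\[
\frac1m\sum_{i=1}^m\Pr[G(x_i)\in T_i]\ge\frac34 .
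\]
Next consider the exclusion problem with $w_1(x_i)=1/m$ for $i\ge1$ and $w_2(x_0)=e^{\eps R}/(16c^2)$. Define $s$ by $e^{\eps s}=4c$, and assume $R>s$. Let $M$ name label $2$ if $\Delta(x,x_0)+L>R-s$, and label $1$ otherwise. Then
\[
\Ex(M)\le\tfrac12e^{-\eps s}+w_2(x_0)\cdot\tfrac12e^{-\eps(R-s)}=\frac1{4c}.
\]
By Claim \ref{clm:anchor}(a), $\Ex(G)\le1/4$. That is, for some event $T$,
\[
w_2(x_0)\Pr[G(x_0)\in T]+\frac1m\sum_{i=1}^m\Pr[G(x_i)\notin T]\le\frac14 .
\]
Hence $\sum_i\Pr[G(x_i)\in T\cap T_i]\ge m/2$. The $T_i$ are disjoint, so \eqref{eq:group} gives $\Pr[G(x_0)\in T]\ge e^{-\eps(R+3h)}m/2$. Therefore $me^{-3\eps h}/(32c^2)\le1/4$, which contradicts the choice of $m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen} (2)}\label{sec:genlow}
\begin{lemma}\label{lem:sep}
Let $t>0$, and let $S$ be a $t$-separated subset of a ball of radius $3t$ with $|S|\ge2$. Let $G$ be $\beta$-private with $e^{6\beta t}\le|S|$. Then there are a two-label exclusion problem supported on $S$ and an $\eps$-private $M$ such that $\Ex(G)\ge1/14$ and $\Ex(M)\le\frac12e^{-\eps t/2}$.
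\end{lemma}
\begin{proof}
Split $S$ into $S_1$ and $S_2$ by independent uniform signs $\sigma_x$, and let $w_j$ equal $1/|S|$ on $S_j$. Then
\[
\Ex(G)=\frac12-\frac1{2|S|}\int\Big|\sum_{x\in S}\sigma_xf_x\Big|\,d\nu .
\]
Let $x_0$ be the center of the ball, so that $f_x\le|S|^{1/2}f_{x_0}$ for all $x\in S$. Two applications of the Cauchy--Schwarz inequality give
\[
\E_\sigma\int\Big|\sum_x\sigma_xf_x\Big|\,d\nu\le\int\Big(\sum_xf_x^2\Big)^{1/2}d\nu\le|S|^{1/4}\int\Big(f_{x_0}\sum_xf_x\Big)^{1/2}d\nu\le|S|^{3/4}.
\]
So some split has $\Ex(G)\ge(1-2^{-1/4})/2>1/14$; in particular, both of its parts are nonempty. Let $M$ name label $1$ if $\Delta(x,S_1)+L>t/2$, and label $2$ otherwise. At each point of $S$ it incurs a loss with probability at most $\frac12e^{-\eps t/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen} (2)]
The bound is trivial if $\rho(\beta)=1$. For each integer $1\le t<\rho(\beta)$, some ball of radius $3t$ contains a $t$-separated set with more than $e^{\beta t}$ points. Lemma \ref{lem:sep} then applies to every $\beta/6$-private mechanism and gives $\call(\beta/6,\eps)\ge e^{\eps t/2}/7$. Take $t=\rho(\beta)-1$, or let $t\to\infty$ if $\rho(\beta)=\infty$.
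\end{proof}

\subsection{Proof of Theorem \ref{thm:lin} (3)}
Throughout this section, $\beta=\lambda\eps\le1/(3h)$, and $G$ is $\beta$-private and $c$-universal at level $\eps$ for monotone consumers. We assume $d\ge d_0$; every condition imposed on $d_0$ is independent of the query, $p$, $\lambda$ and $\eps$. We begin with the simpler of the two bounds.

\begin{proposition}\label{prop:crude}
$c\ge\frac1{14}2^{(d-2)/(12\lambda)}$.
\end{proposition}
\begin{proof}
Let $t=(d-2)\ln2/(6\beta)$, so that $t\ge20h$ for large $d$. In the subspace $\{0\}^2\times\R^{d-2}$, take a maximal set of points of norm at most $2.2t$ whose pairwise distances in norm are at least $1.1t$. By comparing volumes, it has at least $2^{d-2}$ points. By \eqref{eq:h}, their floors form a $t$-separated set $S$ within distance $3t$ of the origin, and $e^{6\beta t}\le|S|$. Lemma \ref{lem:sep} and Claim \ref{clm:anchor}(b) give $2c\ge e^{\eps t/2}/7$.
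\end{proof}

For the sharp bound we use many labels. Set
\[
\delta=d^{-1/4},\quad m=\lceil d^{1/3}\rceil,\quad k=\lceil d^{2/3}\rceil,\quad n=d-k,\quad R=\frac{n\lambda}{\lambda-1},\quad P=\frac{R^ne^{-R}}{n!}\le1 .
\]
Let $V=\{0\}^k\times\R^n$ and $B=K\cap V$. Normalize volume on $V$ so that $\vol(B)=1$. Let $Q=2nR\,B$ and $Q'=(2n-1)R\,B$; then $\vol(Q')\ge\vol(Q)/2$.

For $z\in V$, write $[z]=\fl{z/\beta}$ and $q_z=f_{[z]}$. By \eqref{eq:group} and \eqref{eq:h},
\begin{equation}\label{eq:lip}
q_z(y)\le e^{\|z-z'\|+1}q_{z'}(y).
\end{equation}
We use the Brunn--Minkowski inequality, $\vol(A+A')^{1/n}\ge\vol(A)^{1/n}+\vol(A')^{1/n}$ for nonempty Borel sets $A,A'\subseteq V$. We also use its consequence that, among parallel sections of a symmetric convex body, the one through the origin has the largest volume.

The first claim says that a definite fraction of every posterior is spread thinly.

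\begin{claim}\label{clm:spread}
There is a measurable $\theta(y)>0$ such that $\tau(y)=\int_Q\min\{q_z(y),\theta(y)\}\,dz$ satisfies
\[
\tau(y)\ge\theta(y)R^n\ \text{ for all }y,\qquad\text{and}\qquad\int\tau\,d\nu\ge\frac{P}{4e}\vol(Q).
\]
\end{claim}
\begin{proof}
Fix $y$. The function $z\mapsto q_z$ takes finitely many values on $Q$. Let $\theta$ be the largest of them for which $\vol\{z\in Q:q_z\ge\theta\}\ge R^n$. Then $\tau\ge\theta R^n$ and $\vol\{z\in Q:q_z>\theta\}\le R^n$.

For $s\ge0$, let $A_s=\{z\in Q':q_z>\theta e^{s+1}\}$. If $s\le R$, then \eqref{eq:lip} gives $A_s+sB\subseteq\{z\in Q:q_z>\theta\}$. By Brunn--Minkowski, $\vol(A_s)\le(R-s)^n$. In particular $\vol(A_s)=0$ for $s\ge R$. Thus
\[
\int_{Q'}(q_z-e\theta)_+\,dz=\int_0^R\theta e^{s+1}\vol(A_s)\,ds\le\theta e^{R+1}n!=\frac{e\theta R^n}{P}\le\frac{e\tau}P .
\]
Also $\int_{Q'}\min\{q_z,e\theta\}\,dz\le e\tau\le e\tau/P$. Adding the two bounds gives $\int_{Q'}q_z\,dz\le2e\tau/P$. When we integrate over $y$, the left side becomes $\vol(Q')\ge\vol(Q)/2$.
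\end{proof}

Let $N=8k(2n)^n$. Draw independent uniform points $z_{j,i}\in Q$ for $j\le k$ and $i\le N$, and define an exclusion problem by
\[
w_j(x)=\tfrac1N\,\#\{i:[z_{j,i}]=x\}.
\]
Call the sample \textbf{sparse} if every point of $\R^d$ has fewer than $m$ sample points within distance $(1-2\delta)R$ in norm.

\begin{claim}\label{clm:sparse}
The sample is sparse with probability at least $3/4$.
\end{claim}
\begin{proof}
Only points of $(2n+1)RK$ can violate sparsity. This ball has a $\delta R$-net of size at most $(7n/\delta)^d$. A violation yields a net point with $m$ sample points within distance $(1-\delta)R$. Any ball of that radius meets $V$ in volume at most $((1-\delta)R)^n$, since the central section is the largest. So a given sample point falls in it with probability at most $((1-\delta)/(2n))^n$. A union bound over net points and $m$-tuples of sample points bounds the probability of a violation by
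\[
(7n/\delta)^d\big(8k^2e^{-\delta n}\big)^m=\exp\big(O(d\ln d)-\Omega(d^{13/12})\big)\le\tfrac14.\qedhere
\]
\end{proof}

\begin{claim}\label{clm:G}
Some sparse sample has $\Ex(G)\ge P/100$.
\end{claim}
\begin{proof}
Fix $y$, and let $\alpha=\tau/\vol(Q)$. By Claim \ref{clm:spread}, $\alpha\ge\theta/(2n)^n$. For each label $j$, the average $\frac1N\sum_i\min\{q_{z_{j,i}},\theta\}$ has mean $\alpha$ and variance at most $\theta\alpha/N\le\alpha^2/(8k)$. By Chebyshev's inequality, it falls below $\alpha/2$ with probability at most $1/(2k)$.

Combining this with Claim \ref{clm:sparse}, with probability at least $1/4$ the sample is sparse and $\min_j\sum_xw_j(x)f_x(y)\ge\alpha/2$. Integrating over $y$,
\[
\E\big[\mathbf1[\text{sparse}]\cdot\Ex(G)\big]\ge\frac18\int\alpha\,d\nu\ge\frac P{32e}>\frac P{100}.\qedhere
\]
\end{proof}

\begin{claim}\label{clm:M}
For every sparse sample, some $\eps$-private $M$ has $\Ex(M)\le2e^{-(1-4\delta)R/\lambda}$.
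\end{claim}
\begin{proof}
Let $S_j$ be the support of $w_j$. Put $r=(1-3\delta)R/\beta$ and $\eps'=(1-\delta)\eps$, and define
\[
\varphi_j(x)=\exp\big(-\eps'(r-\Delta(x,S_j))_+\big),\qquad\Phi(x)=\sum_{j\le k}\varphi_j(x).
\]
On input $x$, the mechanism $M$ names label $j$ with probability $\varphi_j(x)/\Phi(x)$.

If $\varphi_j(x)<1$, then $\Delta(x,[z_{j,i}])<r$ for some $i$. It follows that $\|\beta x-z_{j,i}\|\le\beta r+\beta h\le(1-2\delta)R$, because $\beta h\le1\le\delta R$. By sparsity, fewer than $m$ labels have $\varphi_j(x)<1$. In particular, $\Phi(x)\ge k-m$.

Let $x'$ be adjacent to $x$. Each $\varphi_j$ changes by a factor of at most $e^{\eps'}$, and only those with $\varphi_j(x)<1$ can increase. Since $\eps'\le1$,
\[
\ln\frac{\Phi(x')}{\Phi(x)}\le\frac{m(e^{\eps'}-1)}{k-m}\le\frac{2m\eps'}{k-m}\le\delta\eps'
\]
for large $d$. So $M$ is $(1+\delta)\eps'$-private, and $(1+\delta)\eps'\le\eps$.

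Finally, at $x\in S_j$ the mechanism names $j$ with probability at most $e^{-\eps'r}/(k-m)$. Each $w_j$ has total weight $1$, so $\Ex(M)\le2e^{-\eps'r}$. The claim follows since $\eps'r\ge(1-4\delta)R/\lambda$.
\end{proof}

\begin{proposition}\label{prop:sharp}
$c\ge\frac1d\big(\frac\lambda{\lambda-1}\big)^d\exp\big(-5d^{3/4}/(\lambda-1)\big)$.
\end{proposition}
\begin{proof}
Claims \ref{clm:anchor}(b), \ref{clm:G} and \ref{clm:M} give $c\ge Pe^{(1-4\delta)R/\lambda}/400$. Since $R-R/\lambda=n$ and $n!\le e\sqrt n\,(n/e)^n$,
\[
Pe^{R/\lambda}=\frac{R^ne^{-n}}{n!}\ge\frac1{e\sqrt n}\Big(\frac\lambda{\lambda-1}\Big)^n\ge\frac1{e\sqrt n}\Big(\frac\lambda{\lambda-1}\Big)^de^{-k/(\lambda-1)}.
\]
Moreover, $4\delta R/\lambda\le4d^{3/4}/(\lambda-1)$. For large $d$ we have $k\le d^{3/4}$ and $400e\sqrt n\le d$, and the bound follows.
\end{proof}

\subsection{Concluding the Proofs}
Section \ref{sec:up} proves part (1) of both theorems, and Section \ref{sec:genlow} proves Theorem \ref{thm:gen} (2). Proposition \ref{prop:same} is Theorem \ref{thm:lin} (2). Propositions \ref{prop:crude} and \ref{prop:sharp} together give Theorem \ref{thm:lin} (3).

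\appendix
\section{Universality and Composition}
Brenner and Nissim also ask that mechanisms for two queries remain approximately optimal when used together. The mechanisms of Section \ref{sec:up} have this property whenever either answer can change without the other. Formally, call $\X_1$ and $\X_2$ \textbf{independent} if the privacy graph of the pair has vertex set $\X_1\times\X_2$ and contains every edge that moves one component along an edge of its own graph and fixes the other.

\begin{proposition}
Let $\X_1,\X_2$ be independent. Suppose $G_i$ is $\beta_i$-private and satisfies the hypothesis of Claim \ref{clm:moment} with factor $c_i$. Then running both with independent randomness is $(\beta_1+\beta_2)$-private, and $c_1c_2$-universal at level $\eps$ for all consumers of the pair.
\end{proposition}
\begin{proof}
Along an edge of the joint graph, each component stays fixed or moves along an edge. This gives the privacy bound. The joint distance is at most $\Delta_1+\Delta_2$, so the exponential moment in Claim \ref{clm:moment} is at most $c_1c_2$.
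\end{proof}

\section{On the Choice of Loss Functions}\label{app:bin}
The basic impossibility proof of \cite{bn} needs only the loss $\mathbf1[a\ne x]$. We show here that this loss could not have yielded Theorem \ref{thm:lin} (3), because its price is a different invariant of the query.

The \textbf{$1$-summing constant} $\pi_1$ of the sensitivity norm \cite{pietsch} is the least $C$ for which some probability measure $\mu$ on the dual unit ball satisfies $\|v\|\le C\int|\langle g,v\rangle|\,d\mu(g)$ for all $v$. It equals $d$ for a bundle of $d$ counts. For histograms it is at most $\sqrt{2d}$, by Khintchine's inequality.

\begin{theorem}
Consider a linear query, and the consumers with $A=\Z^d$ and loss $\mathbf1[a\ne x]$.
\begin{enumerate}
\item[(1)] Some $2\pi_1\eps$-private mechanism is $2e^{\eps h}$-universal at level $\eps$ for these consumers.
\item[(2)] Let $\lambda\ge1$ and $\lambda\eps\le1/(10h)$. If a $\lambda\eps$-private mechanism is $c$-universal at level $\eps$ for these consumers, then $\lambda\ge\pi_1/(32\ln(2c))$.
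\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $\mu$ attain $\pi_1$. We may take it to be symmetric, and it is not supported on a hyperplane. Cordero-Erausquin and Klartag \cite{cek} prove that every centered probability measure not supported on a hyperplane is the law of $\nabla\psi(Z)$, for some $Z$ with density $e^{-\psi}$. Here $\psi:\R^d\to\R\cup\{\infty\}$ is convex and lower semicontinuous, and its discontinuities have zero $(d-1)$-dimensional Hausdorff measure.

Our $\mu$ lives on the dual ball, so $\psi$ is $1$-Lipschitz on the interior of its domain. By lower semicontinuity it is finite on the boundary, and hence discontinuous there. A nonempty boundary would have positive $(d-1)$-dimensional measure. So $\psi$ is finite and $1$-Lipschitz on all of $\R^d$, and $G(x)=x+Z/\beta$ is $\beta$-private. Take $\beta=2\pi_1\eps$.

For $v\in\R^d$, let $\omega(s)=\int\min\{e^{-\psi(z)},e^{-\psi(z-sv)}\}\,dz$. It is a marginal of a log-concave function, and so is log-concave \cite{prekopa}. Also $\omega(0)=1$. By Fatou's lemma,
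\[
\liminf_{s\downarrow0}\frac{1-\omega(s)}s\ge\frac12\int|\langle\nabla\psi,v\rangle|\,e^{-\psi}\ge\frac{\|v\|}{2\pi_1}.
\]
For $0<s\le1$ we have $\ln\omega(1)\le\frac1s\ln\omega(s)\le-\frac{1-\omega(s)}s$. Hence $\omega(1)\le e^{-\|v\|/(2\pi_1)}$, which means that $\int\min\{f_x,f_{x'}\}\le e^{-\eps\|x-x'\|}$.

Let $M$ be $\eps$-private with outputs in $\Z^d$, and let $F=\{x:\Pr[M(x)=x]\ge1/2\}$. The consumer reports the point of $F$ with strictly largest likelihood under $G$, and reports arbitrarily if there is none. At $x\notin F$, her error probability is at most $1\le2\Pr[M(x)\ne x]$. At $x\in F$, it is at most
\[
\sum_{x'\in F\setminus\{x\}}e^{-\eps\|x-x'\|}\le2e^{\eps h}\sum_{x'\in F\setminus\{x\}}\Pr[M(x)=x']\le2e^{\eps h}\Pr[M(x)\ne x].
\]

(2) Let $\beta=\lambda\eps$ and $t=2\ln(2c)/\eps\ge2h$. Suppose $\|x-x'\|\ge t$. Thresholding the noisy distance to $x$ tells $x$ from $x'$ with error at most $\frac12e^{-\eps t/2}=1/(4c)$. Under the uniform prior on this pair, the universal mechanism therefore errs with probability at most $1/4$. Equivalently, $\int|f_x-f_{x'}|\,d\nu\ge1$.

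For $z\in\R^d$, put $q_z(y)=\inf_{x\in\Z^d}f_x(y)e^{\beta\|z-x\|}$. By \eqref{eq:group} and \eqref{eq:h}, $e^{-2\beta h}f_{\fl z}\le q_z\le e^{\beta h}f_{\fl z}$. Moreover, $\ln q_z(y)$ is $\beta$-Lipschitz in $z$. Hence $\int q_z\,d\nu\le2$, and $\int|q_{z+2tv}-q_z|\,d\nu\ge1/2$ whenever $\|v\|=1$.

Choose $s$ so large that $D=(s+2t)K$ has at most twice the volume of $sK$. Integrate the last inequality over $z\in sK$, and bound the difference by the integral of the derivative along $v$:
\[
\tfrac12\vol(sK)\le2t\int_D\int|\langle\nabla_z\ln q_z(y),v\rangle|\,q_z(y)\,d\nu(y)\,dz .
\]
The measure $q_z(y)\,d\nu(y)\,dz$, with $z\in D$, has total mass at most $4\vol(sK)$. Let $\mu$ be the law of $\beta^{-1}\nabla_z\ln q_z(y)$ under its normalization. Then $\mu$ lives on the dual ball, and $1\le16t\beta\int|\langle g,v\rangle|\,d\mu(g)$ for every unit vector $v$. So $\pi_1\le16t\beta=32\lambda\ln(2c)$.
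\end{proof}

\end{document}
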